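\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\comp}[1]{\overline{#1}}
\newcommand{\norm}[1]{\|#1\|_1}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\repair}{\textsf{Repair}}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{LP-decodable codes: linear-time decoding after preprocessing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear programming (LP) decoding applies to every binary linear code given by a Tanner graph. Feldman et al.\ and Viderman proved that it corrects a constant fraction of errors when the graph is a good expander. Linear-time decoders for such graphs are known from separate arguments that use the expansion.

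We show that the success of LP decoding is itself enough. If it corrects $\alpha n$ adversarial errors on an \emph{arbitrary} Tanner graph, then for every fixed $\eta>0$ a deterministic decoder corrects $(\alpha-\eta)n$ errors in time linear in the size of the graph. The decoder needs one precomputed set of at most $\eta n$ coordinates, and we do not bound the time needed to find it. Without preprocessing, we decode all but $\eta n$ words of any sequence of such inputs in linear time, and the others in polynomial time.

With the same kind of preprocessing, we also decode a constant fraction of errors in linear time for every expander code with expansion parameter $\epsilon>1/2$, with no bound on the check degrees.
\end{abstract}

\section{Introduction}
A basic goal of algorithmic coding theory is to correct a constant fraction of errors in linear time. We study this goal for binary linear codes. Except in one corollary the noise is \emph{adversarial}, so only the number of errors is restricted.

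Sipser and Spielman \cite{SS96} reached the goal for expander codes (Definition~\ref{def:expander}) with expansion parameter $\epsilon>3/4$. Feldman et al.\ \cite{FMSSW07} showed that the LP decoder of \cite{FWK05} corrects a constant fraction of errors, in polynomial time, for $\epsilon>\frac23+\frac1{3c}$. Viderman \cite{Vid12} simplified their proof and extended it to $\epsilon>2/3$. He also gave a different decoder, which runs in linear time on regular expanders with $\epsilon>\frac23-\frac1{6c}$ \cite{Vid13}. Later work enlarged the decoding radius \cite{CCLO21} and treated general inner codes \cite{COSS23,ZG25}. Each of these linear-time decoders rests on an expansion hypothesis of its own.

The discussion in \cite{Vid12} suggests two questions. It notes that LP decoding had not been brought down to linear time, and that it appears to be much stronger than the linear-time decoder. Is there a code on which LP decoding corrects a larger fraction of errors than can be corrected in linear time? The second question is asked there explicitly: does every expansion parameter above $1/2$ allow efficient decoding from a constant fraction of errors? (See also \cite[Question 1]{COSS23}.) At $\epsilon=1/2$ the minimum distance can be $2$ \cite[Proposition D.1]{Vid13}.

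The closest work on the first question is due to Burshtein \cite{Bur09}, who built on Vontobel and Koetter \cite{VK07}. He showed that for low density parity check codes the LP optimum can be approximated in linear time, up to an arbitrarily small multiple of $n$. This leaves a small fraction of wrong bits, which are passed to a second decoder. Such a decoder has to be available for the code at hand, and this is where expansion is used.

We supply the second decoder for every Tanner graph on which LP decoding corrects a constant fraction of errors, with no assumption on expansion, girth or degrees. We prove that the obstacles to fast decoding, taken over all inputs together, are confined to one small set $B$ of coordinates. A simple local procedure finds all the bits outside $B$, and the bits in $B$ are then treated as erasures. Hence the answer to the first question is negative, for decoders that are told $B$ and also for decoders without advice whose running time is amortized. For decoders that are told $B$, the same procedure gives a positive answer to the second question.

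Several ingredients are known. We fix violated inequalities by the relaxation method of Motzkin and Schoenberg \cite{MS54}, and the first phase of our decoder plays the role of Burshtein's algorithm. Pushing a fractional solution toward an integral one is the idea of penalized LP decoding \cite{LD16}. Finishing by erasure decoding follows \cite{Vid13}, and the greedy construction of $B$ is in the spirit of expander pruning (see, e.g., \cite{SW19}). The new steps are Propositions~\ref{prop:merge}, \ref{prop:small} and \ref{prop:scales}, which bound $B$ without using expansion.

\section{Preliminaries}
Let $C\subseteq\F_2^n$ be a linear code. A \emph{Tanner graph} of $C$ is a bipartite graph $G=([n],R,E)$ of variables and checks, such that a word is in $C$ exactly when it has even weight on the neighborhood $N(j)$ of every check $j\in R$. No check is isolated. The size of $G$ is $|G|=n+|E|$. Running times refer to a RAM with words of logarithmic length.

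For $S\subseteq[n]$ we write $\comp S$ for its complement, $N(S)$ for its set of neighbors, and $z(S)=\sum_{i\in S}z_i$ for a real vector $z$. The number of nonzero entries of a vector $a$ is $|a|$. The transmitted codeword is always $x^*$, the input word is $w$, and $U$ is the set of coordinates where they differ.

\begin{definition}[Expander codes]\label{def:expander}
The graph $G$ is a \emph{$(c,\epsilon,\delta)$-expander} if all variables have degree $c$ and $|N(S)|\ge\epsilon c|S|$ whenever $S\subseteq[n]$ and $|S|\le\delta n$. In this case $C$ is a \emph{$(c,\epsilon,\delta)$-expander code}.
\end{definition}

\begin{definition}[LP decoding \cite{FWK05}]
For a check $j$ and a set $V\subseteq N(j)$ of odd size let
\[\ell_{j,V}(x)=\sum_{i\in V}(1-x_i)+\sum_{i\in N(j)\setminus V}x_i .\]
The LP decoder minimizes $\norm{x-w}$ over all $x\in[0,1]^n$ with $\ell_{j,V}(x)\ge1$ for all $j$ and $V$. It \emph{succeeds} if $x^*$ is the unique minimizer. It \emph{corrects $t$ errors} if it succeeds for all $x^*\in C$ whenever $|U|\le t$.
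\end{definition}

This program can be solved in time $\poly(|G|)$, and its success depends only on $U$ \cite{FWK05}.

\begin{definition}[Pseudocodewords, margin and spread]
A vector $z\in[0,\infty)^n$ is a \emph{pseudocodeword} if $z_i\le z(N(j)\setminus\{i\})$ for all $j\in R$ and $i\in N(j)$.
\begin{itemize}
\item A set $U$ has \emph{margin $\gamma$} if $z(\comp U)-z(U)\ge\gamma\norm z$ for every pseudocodeword $z$.
\item The graph $G$ is \emph{$(\alpha,\Lambda)$-spread} if $z(S)\le\Lambda\, z(\comp S)$ for every pseudocodeword $z$ and every set $S$ with $|S|\le\alpha n$.
\end{itemize}
\end{definition}

The pseudocodewords form the fundamental cone of \cite{VK05}. Robust conditions of this kind were used for LP decoding in \cite{KDHVB11}.

\section{Main Results}
Our starting point is the following theorem.

\begin{theorem}[\cite{FMSSW07,Vid12}]\label{thm:old}
On a $(c,\epsilon,\delta)$-expander with $\epsilon>2/3$ and $\epsilon c$ an integer, LP decoding corrects $\frac{3\epsilon-2}{2\epsilon-1}(\lfloor\delta n\rfloor-1)$ errors.
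\end{theorem}

We show that any guarantee of this form, however it is proved, yields a linear-time decoder with almost the same radius.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $0<2\eta\le\alpha\le1$ and $n\ge1/\eta$. Let $G$ be any Tanner graph on which LP decoding corrects $\alpha n$ errors. Then there is a set $B\subseteq[n]$ with $|B|\le\eta n$, depending only on $G$ and $\eta$, such that a fixed deterministic algorithm, given $G$, $B$ and $\eta$, corrects $(\alpha-\eta)n$ errors in time $\poly(1/\eta)\cdot|G|$. More generally, it corrects every error set of margin $\eta/2$ within this time.
\end{theorem}

We do not know how to compute $B$ in polynomial time. However, the decoder can learn what it needs from its own failures.

\begin{theorem}[No preprocessing]\label{thm:online}
Under the assumptions of Theorem~\ref{thm:main}, a deterministic algorithm that is given only $G$, $\alpha$ and $\eta$ correctly decodes, one after another, any sequence of words with at most $(\alpha-\eta)n$ errors each. It spends time $\poly(|G|)$ on at most $\eta n$ of the words, and time $\poly(1/\eta)\cdot|G|$ on each of the others.
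\end{theorem}

LP decoding is strongest when every nonzero dual codeword is used as a check (see \cite{BA14}). The graph is then exponentially large in general, but our decoder needs little of it.

\begin{corollary}[All redundant checks]\label{cor:all}
Let $\alpha,\eta,n$ be as in Theorem~\ref{thm:main}. Assume that no coordinate of $C$ is identically zero, and that LP decoding with all nonzero dual codewords as checks corrects $\alpha n$ errors. Let $t$ be the number of dual codewords of weight at most $2\lceil32/\eta^2\rceil$. Then, after preprocessing, $C$ is decodable from $(\alpha-\eta)n$ errors in time $\poly(1/\eta)\cdot(n+t)$.
\end{corollary}

\begin{corollary}[Random errors]\label{cor:bsc}
Under the assumptions of Theorem~\ref{thm:main}, let $P(p)$ be the failure probability of LP decoding on the binary symmetric channel with crossover probability $p$. For $p\le\frac12-\eta$, the decoder of Theorem~\ref{thm:main} fails on this channel with probability at most $\frac2\eta P(p+\eta)$.
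\end{corollary}

If LP decoding corrects $\alpha n$ errors then $G$ is $(\alpha,1)$-spread (Proposition~\ref{prop:margin}). To correct some constant fraction of errors, any constant can take the place of $1$.

\begin{theorem}\label{thm:spread}
For all $0<\alpha\le1$ and $\Lambda>0$ there is $\rho>0$ with the following property. For every $(\alpha,\Lambda)$-spread Tanner graph $G$ there is a set $B\subseteq[n]$ such that a deterministic algorithm, given $G$ and $B$, corrects $\rho n$ errors in time $O_{\alpha,\Lambda}(|G|)$.
\end{theorem}

\begin{corollary}\label{cor:half}
Let $\epsilon>1/2$. Given a suitable set of coordinates that depends only on the graph, every $(c,\epsilon,\delta)$-expander code is decodable from $\Omega_{\epsilon,\delta}(n)$ errors in time $O_{\epsilon,\delta}(cn)$.
\end{corollary}

Our $\rho$ is doubly exponentially small in $\Lambda/\alpha$, and we prove no analogue of Theorem~\ref{thm:online} for the last two statements.

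Section~\ref{sec:pseudo} collects the facts about pseudocodewords that we use, and Section~\ref{sec:decoder} describes the decoder. Section~\ref{sec:main} proves Theorems~\ref{thm:main} and~\ref{thm:online} and Corollaries~\ref{cor:all} and~\ref{cor:bsc}. Section~\ref{sec:spread} proves Theorem~\ref{thm:spread} and Corollary~\ref{cor:half}.

\section{Facts about pseudocodewords}\label{sec:pseudo}
Positive multiples of pseudocodewords are pseudocodewords. We rely on one more closure property.

\begin{proposition}\label{prop:max}
The coordinatewise maximum of finitely many pseudocodewords is a pseudocodeword.
\end{proposition}
\begin{proof}
Let $y$ be the maximum and let $i\in N(j)$. One of the given pseudocodewords $z$ has $z_i=y_i$. Then $y_i\le z(N(j)\setminus\{i\})\le y(N(j)\setminus\{i\})$.
\end{proof}

The first part of the next proposition is standard \cite{FWK05,VK05}.

\begin{proposition}\label{prop:margin}
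\begin{enumerate}
\item If LP decoding succeeds on the error set $U$, then $z(U)<z(\comp U)$ for every nonzero pseudocodeword $z$.
\item Under the assumptions of Theorem~\ref{thm:main}, every set $U$ with $|U|\le(\alpha-\eta)n$ has margin $\eta/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
For the first part take $x^*=0$ and $x=z/\norm z$. The inequalities $\ell_{j,V}(x)\ge1$ hold for $|V|=1$ since $z$ is a pseudocodeword, and for $|V|\ge3$ since $\norm x=1$. The cost of $x$ is $|U|-x(U)+x(\comp U)$, and it must exceed the cost $|U|$ of $x^*$.

For the second part let $V$ consist of the $\lfloor\eta n\rfloor\ge\eta n/2$ coordinates of $\comp U$ on which $z$ is largest. Then $z(V)\ge\frac\eta2z(\comp U)$ and $|U\cup V|\le\alpha n$. The first part, applied to $U\cup V$, gives $z(\comp U)-z(U)\ge2z(V)\ge\eta z(\comp U)$. In particular $z(\comp U)\ge\norm z/2$, and the claim follows.
\end{proof}

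If a check has a single neighbor, then all codewords and all pseudocodewords vanish on that neighbor. We repeatedly delete such variables, and then delete the isolated checks. This takes time $O(|G|)$, and it changes codewords and pseudocodewords only by removing zero coordinates. We keep the original value of $n$, since the arguments below need only that there are at most $n$ variables. Thus we may assume from now on that \emph{every check has degree at least $2$}. In particular, the all-ones vector $\one$ is a pseudocodeword.

\begin{definition}
A vector $z$ with entries in $[0,1]$ is \emph{$\xi$-feasible} if $z+\xi\one$ is a pseudocodeword.
\end{definition}

\section{The decoder}\label{sec:decoder}
The decoder has a precision parameter $\xi\le1/4$, where $1/\xi$ is an integer. We set
\[h=\xi^2/8,\qquad D=2/\xi .\]
A check is \emph{short} if its degree is between $3$ and $D$. Let $s$ be $n$ plus the number of edges at checks of degree at most $D$.

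The checks of degree $2$ link the variables into connected components, which we call \emph{classes}. Every codeword is constant on each class. For a class $A$, let $\deg(A)$ be the number of edges from $A$ to short checks, and define its \emph{mass} by
\[\mu_A=|A|+\lfloor\xi n\deg(A)/s\rfloor .\]
Masses make variables of high degree move slowly, so that their checks are rarely tested.

The decoder stores a value $x_A\in[0,1]$ for each class, and we write $x_i=x_A$ for $i\in A$. To \emph{nudge} $i\in A$ in direction $\pm1$ is to add $\pm h/\mu_A$ to $x_A$ and truncate the result to $[0,1]$. A \emph{batch} is a vector $a$ with entries in $\{0,\pm1\}$. It is applied by nudging every $i$ with $a_i\ne0$ once, in direction $a_i$. The decoder also keeps a queue. After every $\mu_A$-th nudge in the class $A$, it appends all short checks adjacent to $A$ to the queue.

\paragraph{Procedure \repair.} While the queue is not empty, remove a check $j$ from it and do the following. As long as some odd set $V\subseteq N(j)$ has $\ell_{j,V}(x)<1-\xi/2$, apply the batch that is $-1$ on $V$, $+1$ on $N(j)\setminus V$, and $0$ elsewhere.

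\paragraph{Decoding $w$ with a set $B$.}
\begin{description}
\item[Start.] Set each $x_A$ to a majority value of $w$ on $A$. Put all short checks in the queue and call \repair.
\item[Phase 1.] Repeat $T=2/(h\xi)$ times: apply the batch $a_i=2w_i-1$, and call \repair.
\item[Phase 2.] Let $F=\{i\notin B: \xi\le x_i\le1-\xi\}$. If $F=\emptyset$, go to Phase 3. Otherwise apply the batch that nudges each $i\in F$ toward the nearer of $0$ and $1$ (toward $0$ in a tie), call \repair, and repeat this step.
\item[Phase 3.] Round the values outside $B$. Erase the coordinates in $B$ and recover them by peeling (Section~\ref{sec:peel}).
\end{description}

For the analysis, let $z_i=|x_i-x^*_i|$, and define the potential
\[\Phi=\sum_A\mu_A(x_A-x^*_A)^2 .\]
Since $\sum_A(\mu_A-|A|)\le\xi n$, we have
\begin{equation}\label{eq:phi}
\sum_iz_i^2\le\Phi\le\norm z+\xi n .
\end{equation}
A class gets the wrong initial value only if at least half of it lies in $U$. So initially
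\begin{equation}\label{eq:start}
\Phi\le\min\{2|U|+\xi n,\ 2n\}.
\end{equation}

\begin{proposition}\label{prop:batch}
Applying a batch $a$ at the point $x$ increases $\Phi$ by at most $2h\ip{a,x-x^*}+3h^2|a|$.
\end{proposition}
\begin{proof}
Consider the nudge of $i\in A$, and let $x'_A$ be the value of the class just before it. Truncation cannot increase the distance to $x_A^*$. So the nudge increases $\Phi$ by at most $2ha_i(x'_A-x^*_A)+h^2/\mu_A$. The earlier nudges of the batch give $|x'_A-x_A|\le|A|h/\mu_A\le h$. Hence the increase is at most $2ha_i(x_i-x_i^*)+3h^2$. Now sum over $i$.
\end{proof}

\begin{proposition}\label{prop:repair}
Every batch $a$ applied by \repair\ decreases $\Phi$ by at least $h^2|a|$. When \repair\ returns, $z$ is $\xi$-feasible.
\end{proposition}
\begin{proof}
For such a batch, $\ip{a,x-x^*}=\ell_{j,V}(x)-\ell_{j,V}(x^*)\le-\xi/2$. Also $h\xi=4h^2D\ge4h^2|a|$. The first claim follows from Proposition~\ref{prop:batch}.

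For the second claim let $j$ be a check of degree $d$ and let $i\in N(j)$. We must show that
\begin{equation}\label{eq:feasible}
z_i\le z(N(j)\setminus\{i\})+(d-2)\xi .
\end{equation}
There are three cases.
\begin{enumerate}
\item If $d=2$, both neighbors of $j$ lie in one class, and \eqref{eq:feasible} is an equality.
\item If $d>D$, then $(d-2)\xi\ge1\ge z_i$.
\item If $j$ is short, consider the last time that \repair\ finished with $j$. At that time all $\ell_{j,V}(x)$ were at least $1-\xi/2$. Since then, each adjacent class $A$ has had fewer than $\mu_A$ nudges, or else $j$ would have entered the queue again. So each neighbor of $j$ has moved by at most $h$, and now $\ell_{j,V}(x)\ge1-\xi/2-Dh\ge1-\xi$ for all odd $V$. Let $V$ be the support of $x^*|_{N(j)}$ after flipping the bit $i$. This set is odd, and $\ell_{j,V}(x)=1-z_i+z(N(j)\setminus\{i\})$. Since $d\ge3$, \eqref{eq:feasible} follows.\qedhere
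\end{enumerate}
\end{proof}

\begin{proposition}\label{prop:time}
Given the checks of degree at most $D$, the first $13n/h^2$ nudges and all the work that accompanies them take time $\poly(1/\xi)\cdot s$.
\end{proposition}
\begin{proof}
Classes and masses are found in time $O(s)$. We have $\deg(A)/\mu_A\le s/(\xi n)$ for every class. So $k$ nudges create at most $ks/(\xi n)$ queue entries, in addition to at most $s$ initial ones. \repair\ performs one test per entry and one per batch that it applies.

To test $j$, take $V=\{i\in N(j):x_i>1/2\}$. If $|V|$ is even, add or remove the neighbor whose value is closest to $1/2$. The result minimizes $\ell_{j,V}(x)$ among odd sets. Each $x_A$ is an integer multiple of $h/\mu_A$, so the test takes $\poly(1/\xi)$ word operations.

Finally, we keep a list of the classes that meet $\comp B$ and have a value in $[\xi,1-\xi]$, together with their members outside $B$. Updating it costs $O(1)$ per nudge. It yields $F$ in time $O(|F|+1)$, which we charge to the nudges of $F$.
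\end{proof}

\begin{proposition}[Phase 1]\label{prop:one}
Assume that $U$ has margin $\gamma\in(0,1]$. Then the $T$ batches $2w-\one$ increase $\Phi$ by at most $10n$ in total, and $\Phi\le3\xi n/\gamma$ at the end of Phase 1.
\end{proposition}
\begin{proof}
For $a=2w-\one$ we have $\ip{a,x-x^*}=z(U)-z(\comp U)$. This batch is always applied when $z$ is $\xi$-feasible. The margin condition for $z+\xi\one$, followed by \eqref{eq:phi}, gives
\[z(\comp U)-z(U)\ge\gamma\norm z-\xi n\ge\gamma\Phi-2\xi n .\]
By Proposition~\ref{prop:batch} and $3h\le\xi$, the potential after the batch is at most $(1-2h\gamma)\Phi+5h\xi n$. So the total increase is at most $5h\xi nT=10n$. Since \repair\ does not increase $\Phi$, the final potential is at most
\[2n\,e^{-2h\gamma T}+\frac{5\xi n}{2\gamma}=2n\,e^{-4\gamma/\xi}+\frac{5\xi n}{2\gamma}\le\frac{3\xi n}{\gamma},\]
where we used $e^{-u}\le1/u$.
\end{proof}

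Phase 2 moves some coordinates toward $x^*$ and others away from it. We give a name to the situations in which the first kind does not dominate. The definition has two more parameters, $\gamma\in[\xi,1]$ and $\sigma>0$.

\begin{definition}[Traps]\label{def:trap}
For a set $B$ and a vector $z$ let
\[W=W_B(z)=\{i\notin B:z_i\ge1/2\},\qquad M=M_B(z)=\{i\notin B:\xi\le z_i<1/2\}.\]
We say that $z$ is a \emph{trap for $B$} if it is $\xi$-feasible, $1\le|W|\le\sigma n$, and $z(M)\le(1+\gamma)z(W)$.
\end{definition}

Note that this definition involves neither $x^*$ nor $w$.

\begin{proposition}[Phase 2]\label{prop:two}
Assume that $\Phi\le\sigma n/4$ when Phase 2 begins. As long as no iteration of Phase 2 has started with $z$ being a trap for $B$, every batch $a$ of the phase decreases $\Phi$ by at least $h^2|a|$. If the phase ends in this way, then rounding gives $x_i^*$ for all $i\notin B$.
\end{proposition}
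\begin{proof}
Consider the start of an iteration. By induction $\Phi\le\sigma n/4$, so $|W|\le\sigma n$ by \eqref{eq:phi}. The vector $z$ is $\xi$-feasible and is not a trap. Hence $z(M)\ge(1+\gamma)z(W)$, and the inequality is strict unless $W=\emptyset$. Also $M\subseteq F\subseteq M\cup W$.

If $F=\emptyset$ then $M=\emptyset$, and so $W=\emptyset$. This proves the last claim. Otherwise the batch nudges all of $M$ toward $x^*$, and
\[-\ip{a,x-x^*}\ge z(M)-z(W)\ge\frac{\gamma}{2+\gamma}\bigl(z(M)+z(W)\bigr)\ge\frac{\gamma\xi}3|F|\ge\frac{8h}3|a| .\]
By Proposition~\ref{prop:batch}, $\Phi$ drops by at least $h^2|a|$. The batches of \repair\ are covered by Proposition~\ref{prop:repair}.
\end{proof}

\subsection{Peeling}\label{sec:peel}
We recall the erasure decoder of \cite{LMSS01}. While some check has exactly one erased neighbor, it sets that neighbor to the parity of the others. With a counter at each check this takes time $O(|G|)$. It can get stuck only on a \emph{stopping set}, that is, a nonempty set $S$ of variables such that no check has exactly one neighbor in $S$.

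\begin{proposition}\label{prop:peel}
If $G$ is $(\alpha,\Lambda)$-spread and $|B|\le\alpha n$, then peeling recovers $x^*$ from its bits outside $B$.
\end{proposition}
\begin{proof}
The indicator vector $z$ of a stopping set $S\subseteq B$ would be a pseudocodeword with $z(S)>0$ and $z(\comp S)=0$.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:online}}\label{sec:main}
We remove traps by adding their wrong coordinates to $B$.

\begin{definition}[Reachable sets]
A set $B$ is \emph{reachable} if there is a chain $\emptyset=B_0\subset B_1\subset\dots\subset B_q=B$, with $q\ge0$, in which $B_{t+1}=B_t\cup W_{B_t}(z^t)$ for some trap $z^t$ for $B_t$.
\end{definition}

A maximal reachable set has no trap, so it remains to show that reachable sets are small. Turning one trap into a pseudocodeword adds $\xi n$ to its weight. This may be far more than the weight of the trap, which is why traps can exist even though LP decoding succeeds. By taking a maximum, we pay this cost only once for the whole chain.

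\begin{proposition}\label{prop:merge}
For every reachable set $B$ there is a pseudocodeword $y$ such that $\frac12\le y_i\le1+\xi$ for all $i\in B$, and
\[y(\comp B)\le(1+\gamma)\min\{y(B),|B|\}+2\xi n .\]
\end{proposition}
\begin{proof}
For $B=\emptyset$ take $y=0$. Otherwise let $y=\max_t(z^t+\xi\one)$, which is a pseudocodeword by Proposition~\ref{prop:max}. Write $W_t=W_{B_t}(z^t)$ and $M_t=M_{B_t}(z^t)$. The sets $W_t$ partition $B$. This gives the bounds on $y_i$, and also
\[\sum_tz^t(W_t)\le\min\{y(B),|B|\}.\]
Now let $i\notin B$. For each $t$ we have $i\notin B_t\cup W_t$, so either $i\in M_t$ or $z^t_i<\xi$. Therefore $y_i\le2\xi+\sum_{t:\,i\in M_t}z_i^t$. Summing over $i\notin B$ and using Definition~\ref{def:trap}, we get
\[y(\comp B)\le2\xi n+\sum_tz^t(M_t)\le2\xi n+(1+\gamma)\sum_tz^t(W_t).\qedhere\]
\end{proof}

For the rest of this section we make the assumptions of Theorem~\ref{thm:main} and set
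\[\gamma=\eta/2,\qquad \xi=1/\lceil32/\eta^2\rceil,\qquad \sigma=12\xi/\gamma .\]
Then $\xi/\gamma\le\eta/16$, and so $\sigma\le3\eta/4$.

\begin{proposition}\label{prop:small}
Every reachable set $B$ satisfies $|B|\le\eta n/4$.
\end{proposition}
\begin{proof}
We use induction along the chain. The previous set has size at most $\eta n/4$, so $|B|\le\eta n/4+\sigma n\le\eta n\le(\alpha-\eta)n$. By Proposition~\ref{prop:margin}, $B$ has margin $\gamma$. Let $y$ be given by Proposition~\ref{prop:merge}. Then $y(\comp B)-y(B)\ge\gamma\norm y\ge2\gamma y(B)$, and hence
\[(1+2\gamma)y(B)\le y(\comp B)\le(1+\gamma)y(B)+2\xi n .\]
We conclude that $|B|\le2y(B)\le4\xi n/\gamma\le\eta n/4$.
\end{proof}

We can now prove the two theorems.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $U$ have margin $\gamma$. By Proposition~\ref{prop:margin} this covers all $U$ with $|U|\le(\alpha-\eta)n$. Run the decoder with any reachable set $B$. By Proposition~\ref{prop:one}, Phase 2 begins with $\Phi\le3\xi n/\gamma=\sigma n/4$.

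We count the nudges made before Phase 2 ends or meets its first trap. The batches $2w-\one$ contain at most $Tn\le n/h^2$ nudges and raise $\Phi$ by at most $10n$. By Propositions~\ref{prop:repair} and~\ref{prop:two}, all other batches lower $\Phi$ by at least $h^2$ per nudge. Since $\Phi$ starts at no more than $2n$ and stays nonnegative, there are at most $13n/h^2$ nudges in all.

Suppose that no trap is met. Then Phase 2 ends, and the rounded bits outside $B$ are correct. The graph is $(\alpha,1)$-spread and $|B|\le\eta n/4$, so Phase 3 outputs $x^*$ by Proposition~\ref{prop:peel}. By Proposition~\ref{prop:time} the time is $\poly(1/\eta)\cdot|G|$.

Now choose $B$ to be a maximal reachable set. It has no trap, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
The algorithm stores a reachable set $B$, which is initially empty. On input $w$ it runs the decoder with $B$, and aborts if the number of nudges exceeds $13n/h^2$. It accepts the output if this is a codeword within distance $\alpha n$ of $w$. Such a codeword is the unique LP optimum for $w$, so it equals $x^*$. All this takes time $\poly(1/\eta)\cdot|G|$.

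If nothing is accepted, the algorithm finds $x^*$ by LP decoding. By the previous proof, the run met a trap for $B$ before it ended or was aborted. Knowing $x^*$, the algorithm repeats the run, computes $z$ at each iteration of Phase 2, and finds such a trap. It then replaces $B$ by $B\cup W_B(z)$. This takes time $\poly(|G|)$ and gives a strictly larger reachable set. By Proposition~\ref{prop:small} it happens at most $\eta n/4$ times.
\end{proof}

\subsection{Redundant checks and random errors}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Let $G$ be the graph of all nonzero dual codewords. It has no check of degree one. Let $B$ be the set from Theorem~\ref{thm:main}. Before Phase 3 the decoder uses only checks of degree at most $D=2\lceil32/\eta^2\rceil$, and $s\le n+Dt$. So it is enough to select checks with at most $2n$ edges in total that, together with the checks of degree $2$, allow $B$ to be peeled.

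Consider the pseudocodewords $y$ with $y_i\le1$ for all $i\notin B$. They satisfy $y(B)\le y(\comp B)\le n$, so they form a compact set. Choose one that maximizes $\norm y$. Since $\max(y,\one)$ is in the same set, $y_i\ge1$ for all $i$. For each $i\in B$ select, if there is one, an adjacent check $j_i$ of degree at least $3$ with $y_i=y(N(j_i)\setminus\{i\})$. Its degree is at most $y_i+1\le2y_i$. So the selected checks have at most $2y(B)\le2n$ edges.

Suppose that $S\subseteq B$ is a stopping set for the selected checks and the checks of degree $2$. Then $S$ is a union of classes. The vector $y$ is constant on classes, and we take a class $A\subseteq S$ on which it is smallest. If $j_i$ exists for some $i\in A$, then $y$ is smaller than $y_i$ on all other neighbors of $j_i$. So $i$ is its only neighbor in $S$, a contradiction. Otherwise $y_i<y(N(j)\setminus\{i\})$ for all $i\in A$ and all adjacent checks $j$ of degree at least $3$. Then $y$ can be slightly increased on $A$, contrary to its choice.
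\end{proof}

The next argument is a version of the LP excess lemma of Bazzi, Ghazi and Urbanke \cite{BGU14}.

\begin{proof}[Proof of Corollary~\ref{cor:bsc}]
Let $U$ be the error set at crossover probability $p$. Put each element of $\comp U$ in a set $V$ independently with probability $\eta/(1-p)$. Then $U\cup V$ is the error set at crossover probability $p+\eta$.

Fix a set $U$ that does not have margin $\eta/2$, and a pseudocodeword $z$ with $z(\comp U)-z(U)<\frac\eta2\norm z$. By Proposition~\ref{prop:margin}, LP decoding fails on $U\cup V$ if $2z(V)\ge z(\comp U)-z(U)$. This always holds if $z(\comp U)\le z(U)$. Otherwise $z(\comp U)-z(U)<\eta z(\comp U)$, so it holds when $X=z(V)/z(\comp U)$ is at least $\eta/2$. The variable $X$ lies in $[0,1]$ and has mean at least $\eta$, so this has probability at least $\eta/2$.

Hence $U$ lacks margin $\eta/2$ with probability at most $\frac2\eta P(p+\eta)$. Our decoder corrects all other error sets.
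\end{proof}

\section{Proof of Theorem \ref{thm:spread}}\label{sec:spread}
When $\Lambda>1$, a single pseudocodeword from Proposition~\ref{prop:merge} gives no contradiction. However, a chain that reaches a large set in small steps passes through many scales, and gives a pseudocodeword at each of them. We show that a spread graph cannot have so many. Set
\[m=\lceil e^{72\Lambda/\alpha}\rceil,\qquad \beta_k=\alpha4^{-k}\quad(1\le k\le m),\]
\[\gamma=1,\qquad\sigma=\beta_m,\qquad\rho=\sigma/12,\qquad\xi=1/\lceil1/\rho\rceil .\]

\begin{proposition}\label{prop:scales}
If $G$ is $(\alpha,\Lambda)$-spread, then every reachable set has size less than $\alpha n/4$.
\end{proposition}
\begin{proof}
Assume that some chain reaches size at least $\beta_1n=\alpha n/4$. Let $S_k$ be its first set of size at least $\beta_kn$, and let $S_{m+1}=\emptyset$. Each step adds at most $\sigma n\le\beta_kn$ elements, so
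\[S_1\supseteq S_2\supseteq\dots\supseteq S_m\qquad\text{and}\qquad\beta_kn\le|S_k|\le2\beta_kn .\]
Apply Proposition~\ref{prop:merge} to $S_k$, divide the pseudocodeword by $\beta_k$, and call the result $y^k$. Since $\xi\le\beta_k\le1/4$ and $|S_k\setminus S_{k+1}|\ge\beta_kn/2$, we have
\begin{equation}\label{eq:scales}
\norm{y^k}\le\frac{(3+\xi)|S_k|+2\xi n}{\beta_k}\le9n,\qquad y^k(S_k\setminus S_{k+1})\ge\frac n4 .
\end{equation}

For $1\le r\le m$ let $H_{k,r}=\{i:y_i^k\ge r/(4\Lambda)\}$. We claim that every $J\subseteq[m]$ with $|J|=r$ satisfies
\begin{equation}\label{eq:level}
\sum_{k\in J}|H_{k,r}|>\alpha n/2 .
\end{equation}
If not, the set $S=S_1\cup\bigcup_{k\in J}H_{k,r}$ has size at most $\alpha n$. Let $y=\max_{k\in J}y^k$, which is a pseudocodeword. The sets $S_k\setminus S_{k+1}$ are disjoint subsets of $S$, so \eqref{eq:scales} gives $y(S)\ge rn/4$. All entries of $y$ outside $S$ are below $r/(4\Lambda)$, so $\Lambda y(\comp S)<rn/4$. This is impossible in an $(\alpha,\Lambda)$-spread graph, and the claim follows.

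Averaging \eqref{eq:level} over $J$ gives $\frac1m\sum_k|H_{k,r}|>\alpha n/(2r)$ for every $r$. On the other hand, a coordinate $i$ lies in $H_{k,r}$ for at most $4\Lambda y^k_i$ values of $r$. So $\sum_r|H_{k,r}|\le4\Lambda\norm{y^k}\le36\Lambda n$ for every $k$. Together,
\[36\Lambda n>\frac{\alpha n}2\sum_{r=1}^m\frac1r>\frac{\alpha n}2\ln m\ge36\Lambda n,\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spread}]
Let $B$ be a maximal reachable set. It has no trap, and $|B|<\alpha n/4$ by Proposition~\ref{prop:scales}. Run the decoder with $B$, omitting Phase 1. If $|U|\le\rho n$, then by \eqref{eq:start} the initial potential is at most $3\rho n=\sigma n/4$. By Propositions~\ref{prop:repair} and~\ref{prop:two}, Phase 2 ends after at most $n/h^2$ nudges in all, and the rounded bits outside $B$ are correct. By Proposition~\ref{prop:peel} the output is $x^*$, and Proposition~\ref{prop:time} bounds the running time.
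\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:half}]
Let $G$ be the given expander, let $z$ be a pseudocodeword, and let $|S|\le\delta n$. Every check $j$ has $2z_i\le z(N(j))$ for all $i\in N(j)$. Hence
\[\frac c2\norm z\ge\sum_{j\in N(S)}\max_{i\in N(j)\cap S}z_i=\int_0^\infty\bigl|N(\{i\in S:z_i>u\})\bigr|\,du\ge\epsilon c\,z(S).\]
This gives $(2\epsilon-1)z(S)\le z(\comp S)$. So $G$ is $(\delta,\frac1{2\epsilon-1})$-spread, and Theorem~\ref{thm:spread} applies with $|G|=(c+1)n$.
\end{proof}

\end{document}
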